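# Congestion Versus Netlength in Fractional Global Routing on Uniform Grids: A Sharp Threshold at Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Albrecht singled out the fractional global routings whose sorted congestion vector is lexicographically minimal. We ask how much wire this costs. On the $n\times n$ grid with unit capacities, there are nets for which every routing within a factor $2-\delta$ of the optimum maximum congestion is at least $\delta n/4$ times as long as the shortest routing. Above the factor two, the dependence on $n$ disappears. Consider a rectangular multilayer grid without blockages whose capacities depend only on layer and direction. Let each net have any number of terminals, a single width, and all Steiner trees available. We show that one fractional routing is within $2+\delta$ of the optimum maximum congestion and, simultaneously, within $O(\delta^{-3})$ of the optimum for the width-weighted netlength and for every symmetric norm of the congestion. The constant depends only on the number of layers and the ratio of the capacities. On the same grids, netlength within $1+\delta$ of the minimum is compatible with a factor $O(\delta^{-3})$ in maximum congestion. Both statements can fail if a single blockage is present.**

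***Index Terms*—Global routing, lexicographic order, multicommodity flow, netlength, symmetric norms.**

## I. Introduction

A global router should keep the congestion of the edges low and the nets short. Albrecht [1] treats both goals for the linear programming relaxation. For the first, he proposes to minimize the sorted vector of relative congestions lexicographically, and he proves that this determines the congestion of every edge. For the second, he adds a bound on the netlength, and he reports that the final netlength on real chips is close to the minimum obtained by ignoring capacities.

Later work has examined whether exponential weights converge to the lexicographic optimum [2], [3]. We ask how the two goals are related on a grid. How long can the lexicographic optimum be, and how much congestion must be conceded to avoid this length?

Gao and Zhang [4] study the tradeoff between load and stretch in graphs of bounded growth, where the worst-case loss is polynomial. For two-terminal nets in the grid, the best simultaneous guarantees we know of come from oblivious routing. Maggs *et al.* [5] approximate the congestion within $O(\log n)$. Busch, Magdon-Ismail, and Xi [6] obtain the same factor with constant stretch for every path. Oblivious schemes for other norms are given in [7]–[9]. No oblivious scheme can achieve a factor $o(\log n)$ for the congestion on the grid [5], [10].

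Solutions that approximate all prefix sums of a sorted vector at once were studied by Goel and Meyerson [11], following work on fairness by Kleinberg, Rabani, and Tardos [12]. The best such factor for a given instance can be computed by linear programming [11], but it is unbounded for routing in general graphs.

We show that this factor is bounded on uniform grids, for nets with any number of terminals. If the total netlength is measured rather than the stretch of each path, the factor $O(\log n)$ for the congestion drops to $2+\delta$, and two cannot be replaced by a smaller number.

The proof adapts two ideas from analysis. The first is to modify a function only where its local averages are large, as in the Calderón–Zygmund decomposition and in Lipschitz truncation [13], [14]. The second is the selection of scales used by Brudnyi and Krugljak for $K$-divisibility [15]. We turn the first idea into a random deformation of the grid that is locally almost a translation. A Steiner tree is then used at most once in its original position and once in its deformed position, which explains the factor two.

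Section II fixes the notation, and Section III treats factors below two. Section IV constructs the deformation, and Section V proves the main theorem. Section VI considers nearly minimum netlength, and Section VII considers blockages.

## II. Problem Formulation

A *uniform grid* $G=(V,E)$ has $n_1\times n_2$ tiles, where $n_1,n_2\ge2$, and $h$ layers. There is one vertex for each tile and layer. Each layer contains all edges between adjacent tiles in $x$ direction, all such edges in $y$ direction, or both. Each direction occurs in some layer, and consecutive layers are joined by a via edge in every tile.

Two edges have the same *type* if one is a translate of the other parallel to the layers. We require that the capacity $c(e)>0$ depend only on the type of $e$. Let $m=|E|$ and $\kappa=c_{\max}/c_{\min}$. The symbols $C$ and $C_0$ denote constants that depend only on $h$ and $\kappa$.

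Net $i$, $i=1,\dots,k$, has a set $N_i\subseteq V$ of at least two terminals and a width $w_i>0$. Let $\mathcal T_i$ be the set of all Steiner trees for $N_i$. A *routing* is a vector $x\ge0$ with $\sum_{T\in\mathcal T_i}x_{i,T}=1$ for every $i$. Thus, all routings in this paper are fractional. The relative congestion and the netlength are

$$\lambda_x(e)=\frac1{c(e)}\sum_{i,T:\,e\in T\in\mathcal T_i}w_ix_{i,T},\qquad L(x)=\sum_{e\in E}c(e)\lambda_x(e).$$

This is the weighted netlength of [1] with unit edge lengths and with the widths as weights. Its minimum $L^*$ is attained by giving every net a shortest Steiner tree.

For $u\in\mathbb R_+^E$, let $S_j(u)$ be the sum of the $j$ largest entries, with $S_j=S_m$ for $j>m$. Put

$$S_j^*=\min_xS_j(\lambda_x).$$

Then $\lambda^*=S_1^*$ is the optimum maximum relative congestion. Lexicographic optimization minimizes $S_1$, then $S_2$ subject to this, and so on.

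Given dual variables $u\in\mathbb R_+^E$, assign to each edge the length $y_e=u(e)/c(e)$. Let $\operatorname{st}_y(N)$ be the minimum length of a tree containing $N$. Since the nets can be minimized separately,

$$\min_x\langle u,\lambda_x\rangle=\sum_{i=1}^kw_i\operatorname{st}_y(N_i).\tag{1}$$

## III. Netlength Below Twice the Optimum Congestion

For every fixed congestion factor strictly between one and two, the worst-case increase in netlength is linear in the side length of the chip.

**Theorem 1:** Let $G$ be the $n\times n$ grid with one layer and unit capacities, and let $0<\delta\le1$.

(a) There are two-terminal nets of unit width such that every routing with $S_1(\lambda_x)\le(2-\delta)\lambda^*$ has $L(x)\ge(\delta n/4)L^*$.

(b) For any nets, there is a routing with $S_1(\lambda_x)\le(1+\delta)\lambda^*$ and $L(x)\le(20n/\delta)L^*$.

*Proof:* (a) Let $d=\lfloor n/2\rfloor$. For $i=1,\dots,d$, let *ring* $i$ be the boundary cycle of the square $\{i,\dots,2d+1-i\}^2$. The rings are disjoint. Net $i$ consists of the vertices $(i,d)$ and $(i,d+1)$, which are adjacent on ring $i$. Hence $L^*=d$. Sending half of each net in either direction around its ring shows that $\lambda^*\le1/2$.

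Suppose that $S_1(\lambda_x)\le1-\delta/2$, and fix $b\le d$. The first $b$ edges between rows $d$ and $d+1$ together carry at most $b(1-\delta/2)$. Among the trees of nets $1,\dots,b$, those that avoid these edges therefore have total weight at least $\delta b/2$. Each of them contains at least two edges between columns $b$ and $b+1$. Summing over $b$ gives

$$L(x)\ge\sum_{b=1}^d\delta b=\frac{\delta(d+1)}2L^*\ge\frac{\delta n}4L^*.$$

(b) Let $M=\lceil2n/\delta\rceil$, and start with a routing of maximum congestion $\lambda^*$. Trees with fewer than $M$ edges remain unchanged. Split every other tree into edge-disjoint subtrees with between $M$ and $3M$ edges. This is possible because any tree with at least two edges splits into two subtrees, each having at least a third of the edges.

For a tree of net $i$, keep at most $|N_i|$ subtrees that together contain the terminals. In each, choose an edge uniformly at random and mark its left or lower end. Independently, choose one uniformly random vertex of $G$. Connect every marked vertex to it, first horizontally and then vertically. The resulting subgraph contains a Steiner tree, and the distribution of this tree defines the new routing.

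The expected total width of the marks at any vertex is at most $2\lambda^*/M$. A horizontal edge is used only by connections starting in its row. A vertical edge is used only if the random vertex lies in its column, which has probability $1/n$. In both cases, the additional congestion is at most $2n\lambda^*/M\le\delta\lambda^*$.

Each tree of net $i$ now has at most $|N_i|(3M+2n)\le10n|N_i|/\delta$ edges, whereas a shortest tree has at least $|N_i|/2$. ■

With $\delta=1$, part (a) shows that the lexicographic optimum can be $n/4$ times as long as necessary. It is also poor for intermediate measures. In this instance its congestions sum to $\Omega(n^2)$ over $O(n^2)$ edges, so its $\ell_p$ norm is $\Omega(n^{2/p})$. The shortest routing has $\ell_p$ norm at most $n^{1/p}$.

## IV. Smoothing the Dual Variables

A *deformation* $\Phi$ assigns to each vertex $v$ a vertex $\Phi(v)$, and to each edge $e=\{v,v'\}$ a walk $\Phi(e)$ between $\Phi(v)$ and $\Phi(v')$. It is *supported on* $\Omega\subseteq E$ if it fixes both ends of every edge outside $\Omega$.

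For a random deformation, define the matrix

$$P(e,f)=\frac{c(e)}{c(f)}\,\mathbb E[\text{number of times }\Phi(e)\text{ traverses }f].$$

With $y=u/c$, we then have

$$(Pu)(e)=c(e)\,\mathbb E[y(\Phi(e))].\tag{2}$$

The identity is supported on every set and has $P=I$. A *constant* deformation sends all vertices to one vertex and all edges to the empty walk. It is supported on $E$ and has $P=0$.

The next lemma removes the peaks of $u$ while hardly increasing its sum.

**Lemma 1:** Let $G$ be a uniform grid, $u\in\mathbb R_+^E$, $\Lambda>0$, and $0<\eta\le1$. There are a set $\Omega\subseteq E$ and a random deformation supported on $\Omega$ with the following properties.

(a) $|\Omega|\le C_0\eta^{-2}\|u\|_1/\Lambda$.

(b) All row sums and column sums of $P$ are at most $1+\eta$. So is the expected number of edges of each walk $\Phi(e)$.

(c) $(Pu)(e)\le2\Lambda$ for every $e\in E$.

*Proof:*

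*1) Reduction to a torus.* Join four mirror images of $G$ to form a torus $\hat G$ with $2n_1\times2n_2$ tiles, with capacities given by type. Let $\pi$ fold $\hat G$ onto $G$. It contracts the edges between different images. Let $\hat u$ be zero on these edges and equal to $u\circ\pi$ elsewhere, so that $\|\hat u\|_1=4\|u\|_1$.

Suppose that $\hat\Omega$ and $\hat\Phi$ satisfy the lemma for $\hat u$. Let $\iota$ be one of the four embeddings of $G$, chosen uniformly and independently of $\hat\Phi$, and set $\Phi=\pi\circ\hat\Phi\circ\iota$. This deformation is supported on the set of edges that have a copy in $\hat\Omega$. Its matrix is

$$P(e,f)=\tfrac14\sum_{\hat e,\hat f}\hat P(\hat e,\hat f),$$

where the sum is over the copies of $e$ and $f$. Thus (b) and (c) carry over, and (a) loses a factor of four. From now on we work on the torus and omit the hats.

*2) A slowly varying radius.* Distances between tiles are measured in the maximum norm. Put $\sigma=\eta/(2000\kappa h)$.

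For a tile $t$, let $g(t)$ be the sum of $u$ over the edges that lie within the $3\times3$ block of tiles centered at $t$. Then $\sum_tg(t)\le9\|u\|_1$. If the mean of $g$ is at least $\Lambda$, there are at most $9\|u\|_1/\Lambda$ tiles and $27h\|u\|_1/\Lambda$ edges, so a constant deformation suffices. Assume that the mean is less than $\Lambda$.

Extend $g$ periodically to $\mathbb Z^2$, and then to $\mathbb R^2$ by making it constant on the unit *cell* centered at each lattice point. Let $A_r(t)$ be its average over $t+[-r,r]^2$. This is continuous in $r$ and tends to the mean of $g$ as $r\to\infty$. Hence there is a smallest $r(t)\ge1/2$ such that $A_r(t)\le\Lambda$ for all $r\ge r(t)$. If $r(t)>1/2$, then $A_{r(t)}(t)=\Lambda$. Define

$$\rho(t)=\max_{s\in\mathbb Z^2}\bigl(r(s)-\sigma|t-s|\bigr).$$

This function is periodic and satisfies

$$\rho(t)\ge\tfrac12,\qquad|\rho(t)-\rho(s)|\le\sigma|t-s|,\qquad A_r(t)\le\Lambda\ \text{ for }r\ge\rho(t).\tag{3}$$

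Let $U$ be the set of tiles of the torus with $\rho(t)>1/2$. Let $\Omega$ consist of the edges with an end in such a tile, so that $|\Omega|\le5h|U|$.

To bound $|U|$, consider a window of $q\times q$ periods in $\mathbb Z^2$. For each point $t$ in it with $\rho(t)>1/2$, pick $s$ with $r(s)>1/2$ and $|t-s|<r(s)/\sigma$. Scan the squares $s+[-r(s),r(s)]^2$ in order of nonincreasing radius, and keep each one that is disjoint from those already kept.

Every discarded square meets a kept square that is at least as large. Hence each of our points $t$ is within distance $(2+1/\sigma)r$ of the center of a kept square of some radius $r$. Since $r>1/2$, the number of lattice points within this distance is at most

$$\bigl(2(2+1/\sigma)r+1\bigr)^2\le9r^2/\sigma^2.$$

The integral of $g$ over that square is $4r^2\Lambda$. The kept squares are disjoint, and they lie within a distance of the window that does not depend on $q$. Therefore

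$$q^2|U|\le\frac9{4\sigma^2\Lambda}\,(q+O(1))^2\cdot9\|u\|_1.$$

Letting $q\to\infty$ proves (a).

*3) The deformation.* Choose a single point $\omega$ uniformly from $(-1,1)^2$, and let $\tau(t)$ be the lattice point nearest to $\rho(t)\omega$. The deformation shifts every vertex of tile $t$ by $\tau(t)$ within its layer. Outside $U$ we have $\tau=0$, so it is supported on $\Omega$.

Orient all edges in the positive coordinate direction. Let $e$ have its tail in tile $t$ and its head in tile $t'$, where $t=t'$ for a via. The walk $\Phi(e)$ begins with the translate $e+\tau(t)$, which has the same type as $e$.

By (3), the vectors $\tau(t)$ and $\tau(t')$ differ by at most one in each coordinate. If they are different, we append a *correction path* to the image of the head of $e$. We take a shortest such path inside the $3\times3$ block centered at $t'+\tau(t')$. It has at most $3h$ edges.

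For $\xi\in\mathbb Z^2$, let $\nu_r(\xi)$ be the fraction of the area of $[-r,r]^2$ that lies in the cell of $\xi$. Then $\tau(t)$ has distribution $\nu_{\rho(t)}$, and

$$\sum_\xi\nu_r(\xi)g(t+\xi)=A_r(t).$$

We need two estimates. The first is

$$\Pr[\tau(t')=\xi,\ \tau(t)\ne\xi]\le36\sigma\,\nu_{3\rho(t')}(\xi).\tag{4}$$

To see this, write $r=\rho(t')$. The event requires $r\omega$ to lie in the cell of $\xi$, within distance $\sigma$ of its boundary. That region has area at most $4\sigma$, so the probability is at most $\sigma/r^2$. If the probability is positive, the cell meets $[-r,r]^2$. It then lies inside $[-3r,3r]^2$ because $r\ge1/2$, and so $\nu_{3r}(\xi)=1/(36r^2)$.

The second estimate is that, for $\beta\in\{1,3\}$ and $s\in\mathbb Z^2$,

$$\sum_{t\in\mathbb Z^2}\nu_{\beta\rho(t)}(s-t)\le\left(\frac{1+4\sigma}{1-4\sigma}\right)^2\le1+20\sigma.\tag{5}$$

A nonzero term has $|s-t|\le3\rho(t)+1/2\le4\rho(t)$. By (3),

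$$\frac{\rho(s)}{1+4\sigma}\le\rho(t)\le R:=\frac{\rho(s)}{1-4\sigma}.$$

Since $r^2\nu_r(\xi)$ is nondecreasing in $r$, the term is at most $(R/\rho(t))^2\nu_{\beta R}(s-t)$. As $\nu_{\beta R}$ sums to one, (5) follows.

*4) Proof of (b) and (c).* By (4), a given edge needs a correction path with probability at most $36\sigma$. Hence its row sum and the expected number of edges in its walk are at most $1+108\kappa h\sigma\le1+\eta$.

Next, fix an edge $f$. By periodicity and (5) with $\beta=1$, the translates contribute at most $1+20\sigma$ to the column of $f$. A correction path through $f$ ends in one of at most nine tiles, and each tile contains the heads of at most $3h$ edges. By (4) and (5) with $\beta=3$, the correction paths contribute at most

$$\kappa\cdot9\cdot3h\cdot36\sigma\cdot2=1944\kappa h\sigma.$$

The column sum is thus at most $1+\eta$.

Finally, (3) and (4) give

$$(Pu)(e)\le A_{\rho(t)}(t)+36\kappa\sigma A_{3\rho(t')}(t')\le2\Lambda.\qquad■$$

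A deformation moves the terminals, so they have to be reconnected. The following lemma does this with only those parts of an existing routing that lie in $\Omega$. For given $u$ and $y=u/c$, put

$$F(\Phi)=\mathbb E\sum_{i=1}^kw_i\operatorname{st}_y(\Phi(N_i)).$$

By (1), $F(\mathrm{id})=\min_x\langle u,\lambda_x\rangle$. A constant deformation has $F=0$.

**Lemma 2:** Let $\Phi$ and $\Phi'$ be random deformations supported on $\Omega$, with matrices $P$ and $P'$. For every $u\in\mathbb R_+^E$ and every routing $x$,

$$F(\Phi)\le F(\Phi')+\sum_{e\in\Omega}\lambda_x(e)\,(Pu+P'u)(e).$$

*Proof:* Fix outcomes of $\Phi$ and $\Phi'$ and a tree $T\in\mathcal T_i$. We claim that

$$\operatorname{st}_y(\Phi(N_i))\le\operatorname{st}_y(\Phi'(N_i))+\sum_{e\in T\cap\Omega}\bigl(y(\Phi(e))+y(\Phi'(e))\bigr).\tag{6}$$

If $T\subseteq\Omega$, the walks $\Phi(e)$, $e\in T$, already connect $\Phi(N_i)$.

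Otherwise, follow $T$ from a terminal $v$ to the nearest end $v^\circ$ of an edge of $T\setminus\Omega$. This path lies in $\Omega$, and both deformations fix $v^\circ$. Its two images therefore connect $\Phi(v)$ to $\Phi'(v)$. Consequently, the walks in (6), together with a minimum tree for $\Phi'(N_i)$, connect $\Phi(N_i)$.

Multiply (6) by $w_ix_{i,T}$, sum over $i$ and $T$, take expectations, and use (2). ■

## V. Approximating All Congestion Sums at Once

**Theorem 2:** For every uniform grid, all nets as in Section II, and $0<\delta\le1$, there is a routing $x$ with

$$S_1(\lambda_x)\le(2+\delta)\lambda^*\qquad\text{and}\qquad S_j(\lambda_x)\le C\delta^{-3}S_j^*\quad\text{for }j=1,\dots,m.$$

We bound (1) for arbitrary $u$ by passing from the identity to a constant deformation through a sequence of increasingly smooth deformations. Each step is paid for by a routing that is optimal for a suitable $S_j$. The minimax theorem then gives a single routing.

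*Proof:* Put $\eta=\delta/133$ and $a_j=S_j^*/j$ for $1\le j\le m$. The numbers $S_j^*$ are positive and nondecreasing, and the $a_j$ are nonincreasing. It follows that

$$S_{j+1}^*\le2S_j^*,\qquad a_{j+1}\ge a_j/2.\tag{7}$$

Let $x^j$ attain $S_j^*$. Outside its $j$ most congested edges, its congestion is at most $a_j$. Hence

$$\langle z,\lambda_{x^j}\rangle\le a_j\|z\|_1+S_j^*\|z\|_\infty\qquad\text{for all }z\ge0.\tag{8}$$

If $a_m>\eta\lambda^*$, then $S_j(\lambda_{x^1})\le j\lambda^*\le S_j^*/\eta$ for all $j$, and we are done. Assume that $a_m\le\eta\lambda^*$.

*1) Choice of scales.* Let $j_1\ge2$ be the first index with $a_{j_1}\le\eta\lambda^*$. As long as $j_l<m$, let $j_{l+1}$ be the first index $j>j_l$ with

$$S_j^*\ge2S_{j_l}^*\qquad\text{and}\qquad a_j\le a_{j_l}/2,\tag{9}$$

or $m$ if there is none. This gives $j_1<\dots<j_q=m$, and all steps except possibly the last satisfy (9).

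The index $j_{l+1}-1$ violates (9). By (7), either $S_{j_{l+1}}^*\le4S_{j_l}^*$ or $a_{j_l}\le4a_{j_{l+1}}$. Take $\bar x^l=x^{j_{l+1}}$ in the first case and $\bar x^l=x^{j_l}$ in the second. In both cases, (8) gives

$$\langle z,\lambda_{\bar x^l}\rangle\le4a_{j_{l+1}}\|z\|_1+4S_{j_l}^*\|z\|_\infty\qquad\text{for all }z\ge0.\tag{10}$$

*2) The deformations.* Fix a nonzero $u\in\mathbb R_+^E$. The numbers $H_l=S_{j_l}(u)/j_l$ are positive and nonincreasing.

For $l<q$, let $u^l$ agree with $u$ on its $j_l$ largest entries and be zero elsewhere. Then $\|u^l\|_1=j_lH_l$, and all entries of $u-u^l$ are at most $H_l$. Apply Lemma 1 to $u^l$ with $\Lambda=H_l$, obtaining $\Omega_l$, $\Phi_l$, and $P_l$. Let $\Phi_q$ be constant and $\Omega_q=E$. With $D=2\lceil C_0\eta^{-2}\rceil$, we have for all $l$

$$|\Omega_l|\le Dj_l/2,\qquad\|P_lu\|_\infty\le2H_l+(1+\eta)H_l\le4H_l.\tag{11}$$

Moreover, for every set $A$ of at most $j$ edges,

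$$\sum_{e\in A}(P_lu)(e)\le(1+\eta)S_j(u).\tag{12}$$

Indeed, by Lemma 1(b), the left side is a nonnegative combination of the entries of $u$ whose coefficients are at most $1+\eta$ and sum to at most $(1+\eta)j$.

*3) The dual bound.* Lemma 2 with the routing $x^1$, together with (12), gives

$$F(\mathrm{id})-F(\Phi_1)\le(2+\eta)\lambda^*S_{Dj_1}(u).$$

For $l<q$, let $z$ equal $P_lu+P_{l+1}u$ on $\Omega_l\cup\Omega_{l+1}$ and zero elsewhere. By (11) and (12),

$$\|z\|_\infty\le8H_l,\qquad\|z\|_1\le3S_{Dj_{l+1}}(u).$$

Apply Lemma 2 with $\bar x^l$ and use (10). Since $S_{j_l}^*H_l=a_{j_l}S_{j_l}(u)$, we obtain

$$F(\Phi_l)-F(\Phi_{l+1})\le12a_{j_{l+1}}S_{Dj_{l+1}}(u)+32a_{j_l}S_{j_l}(u).$$

Adding these inequalities and using $F(\Phi_q)=0$ yields

$$\min_x\langle u,\lambda_x\rangle\le(2+\eta)\lambda^*S_{Dj_1}(u)+44\sum_{l=1}^qa_{j_l}S_{Dj_l}(u).\tag{13}$$

*4) One routing for all $u$.* Let $\mathbf 1_j\in\mathbb R^m$ have ones in its first $\min\{j,m\}$ positions and zeros elsewhere. The vector

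$$b=(2+\eta)\lambda^*\mathbf 1_{Dj_1}+44\sum_{l=1}^qa_{j_l}\mathbf 1_{Dj_l}$$

is nonincreasing and does not depend on $u$. Let $B\subseteq\mathbb R^E$ be the convex hull of all its rearrangements. The right side of (13) equals $\max_{b'\in B}\langle u,b'\rangle$. Thus

$$\min_{x,\ b'\in B}\langle u,\lambda_x-b'\rangle\le0$$

for every probability vector $u$. By the minimax theorem, there are $x$ and $b'\in B$ with $\lambda_x\le b'$. In particular, $S_j(\lambda_x)\le S_j(b)$ for all $j$.

By (9), we have $\sum_la_{j_l}\le3a_{j_1}\le3\eta\lambda^*$. Therefore

$$S_1(b)\le(2+133\eta)\lambda^*=(2+\delta)\lambda^*.$$

For general $j$,

$$S_j(b)\le D\Bigl(3\lambda^*\min\{j,j_1\}+44\sum_{l=1}^qa_{j_l}\min\{j,j_l\}\Bigr).$$

If $j<j_1$, then $S_j^*>\eta\lambda^*j$. If $j\ge j_1$, then $S_j^*\ge S_{j_1-1}^*>\eta\lambda^*j_1/2$. Hence $\lambda^*\min\{j,j_1\}\le2S_j^*/\eta$.

The last sum splits into three parts.

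- The terms with $l<q$ and $j_l\le j$ equal $S_{j_l}^*$. By (9), they add up to at most $2S_j^*$.
- The terms with $l<q$ and $j_l>j$ equal $ja_{j_l}$. By (9), they add up to at most $2ja_j=2S_j^*$.
- The term with $l=q$ is $ja_m\le S_j^*$.

Altogether, $S_j(b)\le D(6/\eta+220)S_j^*\le C\delta^{-3}S_j^*$. ■

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Ky Fan's dominance theorem [16] states that, for nonnegative vectors, $S_j(z)\le S_j(z')$ for all $j$ implies $\|z\|\le\|z'\|$ for every symmetric norm. Also, $L(x)$ lies between $c_{\min}S_m(\lambda_x)$ and $c_{\max}S_m(\lambda_x)$. This gives the following.

**Corollary 1:** The routing of Theorem 2 is within a factor $C\delta^{-3}$ of the optimum for every symmetric norm of the congestion vector, and it satisfies $L(x)\le\kappa C\delta^{-3}L^*$.

Together with Theorem 1, this locates the threshold. On the $n\times n$ grid with unit capacities, suppose that the maximum congestion may be at most $K\lambda^*$ for a fixed $K$. The worst-case ratio of the least possible netlength to $L^*$ is then $\Theta(n)$ for $1<K<2$ and $\Theta(1)$ for $K>2$.

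The routing can be found with the linear program of [11] and the Steiner tree subroutine assumed in [1].

**Corollary 2:** For rational data and rational $\delta$, a routing as in Theorem 2 can be computed in polynomial time, given a subroutine for exact minimum Steiner trees.

*Proof:* By (1), the subroutine optimizes linear functions over the polyhedron

$$Q=\{\lambda:\lambda\ge\lambda_x\text{ for some routing }x\}.$$

For rational polyhedra, optimization and separation are polynomially equivalent, and either allows a point to be decomposed into vertices and extreme rays in polynomial time [17]. Upper bounds on $S_j(\lambda)$ are separated by sorting.

We can therefore compute every $S_j^*$ and then minimize $\theta$ subject to $\lambda\in Q$, $S_1(\lambda)\le(2+\delta)\lambda^*$, and $S_j(\lambda)\le\theta S_j^*$ for all $j$. Each vertex of $Q$ corresponds to one tree per net, so decomposing the solution gives the routing. ■

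For nets with a bounded number of terminals, the subroutine itself takes polynomial time [18].

## VI. Nearly Minimum Netlength

The same two lemmas cover the other end of the tradeoff.

**Theorem 3:** For every uniform grid, all nets as in Section II, and $0<\delta\le1$, there is a routing with $L(x)\le(1+\delta)L^*$ and $S_1(\lambda_x)\le C\delta^{-3}\lambda^*$.

*Proof:* Let $\eta=\delta/3$ and $K=1+3\kappa C_0\eta^{-3}$. By the minimax theorem, it suffices to prove

$$\min_x\bigl(\langle u,\lambda_x\rangle+\mu L(x)\bigr)\le K\lambda^*\|u\|_1+\mu(1+\delta)L^*$$

for all $u\ge0$ and $\mu\ge0$. The case $\mu=0$ is clear, so we scale to $\mu=1$. The left side is then $F(\mathrm{id})$ for the dual variables $u'=u+c$.

Apply Lemma 1 to $u$ with $\Lambda=\eta c_{\min}$. By (2), $(Pc)(e)/c(e)$ is the expected number of edges of $\Phi(e)$. Hence

$$(Pu')(e)\le2\Lambda+(1+\eta)c(e)\le(1+\delta)c(e).$$

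Lemma 2, applied to $\Phi$, a constant deformation, and a shortest routing, gives $F(\Phi)\le(1+\delta)L^*$. Applied to the identity, $\Phi$, and a routing of maximum congestion $\lambda^*$, it gives

$$F(\mathrm{id})-F(\Phi)\le\lambda^*\bigl(\|u\|_1+3c_{\max}|\Omega|\bigr)\le K\lambda^*\|u\|_1.\qquad■$$

The factor $1+\delta$ cannot be replaced by one. In the grid of Theorem 1(a), let net $i$ have unit width and terminals $(i,d)$ and $(2d+1-i,d)$. The rings again give $\lambda^*\le1/2$. The shortest paths are unique, however, and all $d$ of them share an edge.

## VII. Blockages

If the capacities vary from edge to edge but stay within a ratio $\kappa$, we may apply Theorems 2 and 3 with equal capacities. This loses at most a further factor $\kappa$ in the congestion bounds. Edges of capacity zero have a much stronger effect, in line with the polynomial tradeoffs in [4].

**Theorem 4:** Let $k\ge2$ and $n=2k^2$. Consider the $n\times n$ grid with one layer and unit capacities. One can delete the edges crossing one line segment and choose $k$ two-terminal nets such that every routing has $S_1(\lambda_x)>(k/2)\lambda^*$ or $L(x)\ge(k/2)L^*$.

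*Proof:* Take the first $k$ nets from Theorem 1(a), where $d=k^2$. Delete the edges between rows $d$ and $d+1$ in columns $2,\dots,d$. The rings give $\lambda^*\le1$. Routing through column 1 gives $L^*\le\sum_{i=1}^k(2i-1)=k^2$.

If $S_1(\lambda_x)\le k/2$, then trees of total weight at least $k/2$ pass between the two rows to the right of column $d$. Each has at least $2(d-k)$ edges. Thus $L(x)\ge k(d-k)\ge(k-1)L^*\ge(k/2)L^*$. ■

## VIII. Conclusion

Lexicographic optimality can increase the netlength by a factor proportional to the side length of the chip, and so can every fixed congestion factor below two. On uniform grids, any factor above two admits one fractional routing that is within a constant of the optimum for the netlength and for all symmetric norms of the congestion. The constants in our proofs are large, so they do not account for the very small increases in netlength measured in [1].

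Two questions remain. The first is what happens at exactly twice the optimum congestion. The second is whether a constant congestion factor permits constant stretch for every individual net, which would extend the netlength bound to arbitrary net weights.
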